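# Superpolynomial Quantum–Classical Separation for Gibbs Sampling of All Smooth Potentials on a Fixed Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a superpolynomial quantum–classical query separation for Gibbs sampling on a class defined only by bounds on the derivatives and the range of the potential. For every Gevrey order $s>1$, every dimension $d\ge3$ and an infinite sequence of barrier amplitudes $\alpha$, we construct a non-convex domain $\Omega\subset\mathbb R^d$, known to the algorithm. On a full $s$-Gevrey potential class over $\Omega$, with radius of order $\ln^{-2}\alpha$, a quantum algorithm samples every Gibbs state using $\operatorname{polylog}\alpha$ gradient queries. Every classical algorithm with a local oracle on $\Omega$ needs $\exp(\Omega(\sqrt{\ln\alpha\,\ln\ln\alpha}))$ queries. For $d=\Theta(\ln\alpha)$, the gap is $\operatorname{poly}(d)$ quantum gates against $\exp(\Omega(\sqrt{d\ln d}))$ classical queries.

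On the flat torus, in contrast, the advantage is exactly quadratic when the Gevrey amplitude is at most $1/d$ and values of the potential can be queried. There the two complexities are $H$ and $\sqrt H$ for an isoperimetric quantity $H$, up to factors polynomial in $d$ and $\ln\alpha$.

## I. Introduction

Unconditional quantum speedups for sampling are known mostly in query models. For continuous Gibbs states $p\propto e^{-E}$, Olivucci et al. [1] considered all potentials on the torus that obey Gevrey derivative bounds and have barrier amplitude $e^{\max E-\min E}$ at most $\alpha$. At suitable class parameters, they proved that classical algorithms need $\Omega(\alpha)$ queries, and they gave a quantum algorithm whose cost approaches $\sqrt\alpha$ in high dimension. Their result assumes nothing about the potential except regularity.

Larger speedups have needed other assumptions. Leng, Wu, Wu and Zheng [2] obtain a (sub)exponential separation for continuous optimization on a specially built family of objectives. Yamakawa and Zhandry [3] obtain one for a search problem on a typical random oracle. Decoded quantum interferometry gives Gibbs samplers for spin Hamiltonians with decodable codes [4, 5], but those works give no lower bound against all classical algorithms.

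Can regularity of the potential alone yield more than a quadratic advantage? We show that the answer depends on the domain.

We keep the class of [1] and replace the torus by a specially constructed domain of rooms and corridors. The quantum cost of sampling *every* member of the class then becomes polylogarithmic in $\alpha$, while the classical cost is $\exp(\Omega(\sqrt{\ln\alpha\ln\ln\alpha}))$ (Theorem 1). To our knowledge, this is the first superpolynomial separation for sampling a class specified only by derivative and range bounds.

On the torus, for Gevrey amplitude at most $1/d$ and with value queries, we determine both complexities up to polynomial overhead (Theorem 2). In that regime the quantum speedup over the best classical algorithm is always quadratic.

The quantum upper bound starts from a simple observation. Because the gradient is bounded, a room of very high density forces all nearby rooms above the median density. We call these rooms its *shadow*. The algorithm prepares a uniform superposition over the rooms at or below the median, and applies a convolution that produces a large amplitude at the centre of each shadow. The amplitude can be computed exactly, so rejection sampling finishes the job. Moving amplitude from spheres to their centres is an idea of Childs, Schulman and Vazirani [6], related to the deconvolution of van Dam, Hallgren and Ip [7]. In those works the oracle is promised to hide a shifted pattern. Here the pattern follows from the gradient bound, for every potential and at every height.

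The classical lower bound extends the null-run argument of [1]. Shadows are now easy to find, so the difficulty is to get from a shadow to its centre. The domain has independent families of corridors at many lengths. A route through short corridors alone can start only from a tiny part of the shadow, and a long corridor must be guessed among very many.

On the torus, long displacements are sums of short ones. Petridis's form of Plünnecke's argument [8] turns this fact into a flow of low congestion, and hence into a spectral gap. The matching hard instances are cones over arbitrary sets. A linear ramp over spherical caps was used for a classical lower bound by Zhou and Suzuki [9].

Section II states the results and Section III builds the domain. Sections IV and V give the quantum algorithm and the ingredients of the classical lower bound. Section VI combines them. Appendix A treats gradient access and gate counts, and Appendix B proves the torus theorem.

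## II. Statement of the Main Result

*Setting.* Let $\Omega$ be the torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ or a bounded connected open subset of $\mathbb R^d$. The algorithm knows $\Omega$. We absorb the inverse temperature into the potential $E:\Omega\to\mathbb R$, so the target is $p=e^{-E}/Z$ with respect to Lebesgue measure on $\Omega$. Errors are measured in total variation distance $\mathrm{TV}$.

*Instance class.* We use the class of [1, Definition 2] on the domain $\Omega$.

**Definition 1.** The class $\mathscr W^s_\Omega(\alpha,\xi,\rho)$ consists of the Gibbs states of all $E\in C^\infty(\Omega)$ such that $\sup E-\inf E\le\ln\alpha$ and
$$
|\partial^aE(x)|\le \xi\,(a!)^s\rho^{-\|a\|_1}\qquad(x\in\Omega,\ a\in\mathbb N^d\setminus\{0\}).
$$

We write $L=\xi/\rho$, so that $|\partial_jE|\le L$ for every $j$.

*The quantum model.* A quantum algorithm has the gradient oracle $|x\rangle|b\rangle\mapsto|x\rangle|b\oplus\nabla E(x)\rangle$ for $x\in\Omega$. In Theorem 2 it also has the corresponding value oracle.

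*The classical model.* A classical algorithm is randomized and adaptive, with unlimited computation. A query at $x\in\Omega$ returns the germ of $\ln p$ at $x$. This determines the answer of every local oracle in the sense of [1], including the normalized log-density and all its derivatives.

*The main result.*

**Theorem 1 (Separation).** For every $s>1$ there is a constant $c_s>0$ with the following property. Let $r$ be a sufficiently large power of two, let $d\ge3$, and put
$$
\alpha=r^{4r^2},\qquad \xi=\frac{c_s}{\ln\alpha},\qquad\rho=\frac{c_s}{\ln^2\alpha}.
$$
There is a connected open set $\Omega\subset(-1,1)^d$, specified by $d$ and $\operatorname{polylog}\alpha$ bits, such that the following hold on $\mathscr W^s_\Omega(\alpha,\xi,\rho)$.

1. For every $0<\varepsilon<1/2$, a quantum algorithm samples every member within error $\varepsilon$. It uses
$$
O\!\left(\ln^{10}\alpha\,\cdot\,\ln^{s+2}\frac{\ln\alpha}{\varepsilon}\right)
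$$
gradient queries and $\operatorname{poly}(d,\ln\alpha,\ln\frac1\varepsilon)$ gates.

2. Every classical algorithm making at most
$$
r^{2r-2}=\exp\!\Big(\big(\tfrac1{\sqrt2}-o(1)\big)\sqrt{\ln\alpha\,\ln\ln\alpha}\Big)
$$
queries has error at least $1-5/r$ on some member.

The implicit constants depend only on $s$.

**Remark 1.** The domain is a finite union of boxes. For $d=15\log_2\alpha+1$, all their sides are at least of order $d^{-2}$, and the separation is $\operatorname{poly}(d)$ against $\exp(\Omega(\sqrt{d\ln d}))$. For $d=3$, some sides are as small as $\alpha^{-\Theta(1)}$.

For the torus, let $\mu$ be normalized Lebesgue measure and let $B^t$ be the closed $\ell^1$-neighbourhood of $B$ of radius $t$. Define
$$
H=\sup\left\{\frac{\min\{1,e^{\kappa}\mu(B)\}}{\mu(B^{\kappa/L})}\;:\;B\text{ closed},\ \mu(B)>0,\ 0\le\kappa\le\ln\alpha\right\}.
\tag{1}
$$
The ratio compares the mass of a well of depth $\kappa$ on $B$ with the volume from which that well must be visible. We have $1\le H\le\alpha$.

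**Theorem 2 (Quadratic law on the torus).** Let $s>1$, $\xi\le1/d$ and $0<\varepsilon\le1/4$. Let $N_{\rm cl}$ and $N_{\rm q}$ be the classical and quantum query complexities of sampling $\mathscr W^s_{\mathbb T^d}(\alpha,\xi,\rho)$ within error $\varepsilon$, where the quantum algorithm has value and gradient oracles. Then
$$
cH-1\le N_{\rm cl}\le \Pi\,H,\qquad c\sqrt H-1\le N_{\rm q}\le\Pi\sqrt H,
$$
where $c>0$ depends only on $s$ and $\Pi=\operatorname{poly}(d,\ln\alpha,\ln\frac1\varepsilon)$. Both upper bounds use only values of $E$.

The parameters of Theorem 1 satisfy $\xi\le1/d$ for all $d\le15\log_2\alpha+1$. In that range the two theorems concern the same regularity bounds.

## III. The Domain

Throughout Sections III–VI,
$$
J=r^2,\qquad q=r^4,\qquad\alpha=q^J,\qquad n=5\log_2\alpha,\qquad G=\mathbb F_2^n,\qquad L=\ln\alpha .
$$
Thus $|G|=\alpha^5$ and $n=20r^2\log_2r$.

### A. Independent expanders at every length

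A *letter* of length $\ell\in\{2,\dots,J\}$ is a pair $(\ell,a)$ with $a\in\mathbb F_{q^{\ell-1}}\setminus\{0\}$. There are $D_\ell=q^{\ell-1}-1$ letters of length $\ell$. A *word* $w$ is a set of letters, and its length $|w|$ is the sum of their lengths. We have
$$
\sum_wq^{-|w|}=\prod_{\ell=2}^J(1+q^{-\ell})^{D_\ell}\le e^{J/q}=e^{1/J}\le2 .
\tag{2}
$$
In particular, at most $2q^m$ words have length at most $m$.

Fix a binary basis of each field. Let $c_\ell(a)\in G$ consist of the first $n$ bits of $(a,a^3,a^5,\dots)$, as in the parity checks of a BCH code. Choose independent uniformly random invertible binary $n\times n$ matrices $M_2,\dots,M_J$. Put $\sigma(\ell,a)=M_\ell c_\ell(a)$, and let $\sigma(w)$ be the sum of the vectors of the letters of $w$. Finally, put
$$
\lambda_\ell(\omega)=\sum_{a\ne0}(-1)^{\omega\cdot\sigma(\ell,a)}\qquad(\omega\in G).
$$

**Lemma 1.**

(a) For every $\ell$ and every $\omega\ne0$, we have $|\lambda_\ell(\omega)|\le2n\sqrt{D_\ell}$.

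(b) With probability at least $1-3/\alpha$, the map $\sigma$ is injective on words of length at most $2J$.

*Proof.* (a) We can write $\omega\cdot\sigma(\ell,a)=\operatorname{Tr}\varphi(a)$ for a nonzero polynomial $\varphi$ of odd degree at most $n$. Weil's bound [10, Theorem 5.38] says that, for a polynomial of odd degree over a finite field $\mathbb F$ of characteristic two,
$$
\Big|\sum_{a\in\mathbb F}(-1)^{\operatorname{Tr}\varphi(a)}\Big|\le(\deg\varphi-1)\sqrt{|\mathbb F|}.
$$
Hence $|\lambda_\ell(\omega)|\le(n-1)\sqrt{D_\ell+1}+1\le2n\sqrt{D_\ell}$.

(b) By taking symmetric differences, it suffices to show that $\sigma(w)\neq0$ for every nonempty word $w$ of length at most $4J$. Choose a length $\ell$ occurring in $w$, and let $a_1,\dots,a_m$ be the field elements of its letters of that length.

The vector $c_\ell(a)$ contains the complete blocks $a,a^3,\dots,a^{2t-1}$, where $t=\lfloor5J/(\ell-1)\rfloor$. Also $m\le4J/\ell\le2t$. If $\sum_ic_\ell(a_i)=0$, then repeated squaring gives $\sum_ia_i^j=0$ for all $1\le j\le2t$. This contradicts the nonsingularity of the Vandermonde matrix.

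Therefore $M_\ell\sum_ic_\ell(a_i)$ is uniform on $G\setminus\{0\}$, independently of the other matrices. So $\sigma(w)=0$ has probability at most $1/(\alpha^5-1)$. By (2), there are at most $2\alpha^4$ words to consider. ∎

Fix matrices for which (b) holds. Let $\|v\|$ be the least length of a word with sum $v$, or $\infty$ if there is none. This function satisfies the triangle inequality.

Join $v,v'\in G$ by an edge of length $\ell$ when $v+v'$ is the vector of a letter of length $\ell$. If $v+v'$ is a standard basis vector and is not the vector of a letter, join them by an edge of length $J$. The resulting weighted graph is connected and translation invariant. It has at most $\alpha|G|$ edges.

### B. Rooms and corridors

Write $d=1+d_1+d_2$ with $d_1=\lceil(d-1)/3\rceil$. Put
$$
h=\frac1{20L},\qquad P=(0,h/d_1)^{d_1},\qquad Q=(0,h/d_2)^{d_2}.
$$
Both cubes have $\ell^1$-diameter $h$.

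A bit string selects an open sub-box of a cube as follows. We cycle through the coordinates, and each bit keeps either the first or the last third of the current box in the current coordinate. In this way each $v\in G$ selects a box $P_v\subset P$. Each edge $e$, written as the $2n$-bit string of its endpoints in lexicographic order, selects a box $Q_e\subset Q$. Within each family the closures are disjoint, and
$$
\operatorname{vol}P_v=3^{-n}\operatorname{vol}P,\qquad\operatorname{vol}Q_e=3^{-2n}\operatorname{vol}Q .
$$

**Definition 2 (Domain).** The *room* of $v$ is $R_v=(-h,0)\times P_v\times Q$. For an edge $e=\{v,v'\}$ of length $\ell$, put $t_\ell=\ell/(2J)+4h$ and define its *corridor*
$$
\Gamma_e=\Big([0,t_\ell]\times(P_v\cup P_{v'})\ \cup\ (t_\ell,t_\ell+h)\times P\Big)\times Q_e .
$$
The domain $\Omega$ is the union of all rooms and corridors.

A corridor consists of two *shafts*, one above each of its rooms, joined by a *bridge*. The rooms and corridors are pairwise disjoint, and their union is open and connected. Let $V$ be the volume of a room, $x_v$ the centre of $R_v$, and $\Gamma$ the union of the corridors.

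**Lemma 2.** We have $\operatorname{vol}\Gamma\le|G|V/\alpha$. Moreover, if $|\partial_jE|\le L$ on $\Omega$ for all $j$, then:

- $E$ varies by at most $0.15$ within a room;
- $E$ differs by at most $\ell\ln q+0.8$ between points of two rooms joined by an edge of length $\ell$.

*Proof.* Since $t_\ell+h\le1$, a corridor has volume at most $3^{-2n}\operatorname{vol}P\operatorname{vol}Q=3^{-n}V/h$. This is at most $V/\alpha^2$, and there are at most $\alpha|G|$ corridors.

A room is convex with $\ell^1$-diameter at most $3h$. To travel between adjacent rooms, go to the foot of the shaft, climb to height $t_\ell+h/2$, cross the bridge, descend, and go to the endpoint. This path has $\ell^1$-length at most $\ell/J+16h$. Multiplying these lengths by $L=J\ln q$ gives the claims. ∎

## IV. Upper Bound for Quantum Gibbs Sampling

In this section we assume coherent access to a function $\widetilde E$ that agrees with $E$, up to an additive constant, within $\varepsilon/10$ everywhere. Appendix A builds such a function from gradient queries. Put $f=e^{-\widetilde E}$ and $F(v)=f(x_v)$. By Lemma 2 and the range bound, the ratio of two values of $f$ is at most
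$$
2\ \text{ within a room},\qquad3q^\ell\ \text{ across an edge of length }\ell,\qquad2\alpha\ \text{ overall}.
\tag{3}
$$

### A. Focusing a shadow onto its centre

Call a value $\tau$ of $F$ a *median* if each of the sets $\{F\le\tau\}$ and $\{F\ge\tau\}$ contains at least a third of $G$. By Hoeffding's inequality, the sample median of $F$ at an odd number $O(\ln\frac1\varepsilon)$ of uniform points is a median, except with probability $\varepsilon/4$.

Fix a median $\tau$. Let $\chi$ be the indicator of $\{F\le\tau\}$, and let $\gamma\ge1/3$ be its mean. The *level* of $v$ is the least integer $\ell\ge1$ with $F(v)\le3q^{\ell+1}\tau$. By (3), it is at most $J$.

**Lemma 3 (Focusing).** For each $2\le\ell\le J$, there is a quantum procedure that uses two evaluations of $F$ and either aborts or returns a vertex. It returns each vertex of level $\ell$ with probability exactly
$$
\frac{\gamma^2D_\ell}{4n^2|G|}.
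$$

*Proof.* Prepare the uniform superposition over $G$. Compute $\chi(v)$ into a flag, uncompute $F(v)$, and measure the flag. Abort if it is zero. The unnormalized surviving state is $|G|^{-1/2}\sum_v\chi(v)|v\rangle$.

Apply the Hadamard transform. Rotate an ancilla so that its success amplitude is $\lambda_\ell(\omega)/(2n\sqrt{D_\ell})$ at each frequency $\omega\ne0$, and zero at $\omega=0$. Lemma 1(a) makes this possible. Abort unless the ancilla shows success. Then apply the Hadamard transform again and measure. The unnormalized amplitude at $v$ is
$$
\frac1{2n\sqrt{D_\ell|G|}}\sum_{a\ne0}\Big(\chi\big(v+\sigma(\ell,a)\big)-\gamma\Big).
\tag{4}
$$

If $v$ has level $\ell\ge2$, then $F(v)>3q^\ell\tau$. By (3), $F(v+\sigma(\ell,a))>\tau$ for every $a$. Every summand in (4) therefore equals $-\gamma$, which gives the stated probability. ∎

This probability depends on the rest of the potential only through $\gamma$. Overlapping shadows and unrelated wells cause no error.

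### B. End-to-end Gibbs sampling

A *coin* draws a uniform $v\in G$ and succeeds if $\chi(v)=1$. Coins let us give every branch below the same factor $\gamma^2$, without knowing $\gamma$.

**Algorithm 1 (One trial).**

1. Draw $j$ uniformly from $\{0,\dots,J\}$.
2. If $j\le1$, toss two coins and abort unless both succeed.
3. Propose a point $x$ with a weight $\nu$:
   - If $j=0$, draw $x$ uniformly from $\Gamma$, and put $\nu=|G|V/\operatorname{vol}\Gamma$.
   - If $j=1$, draw $v$ uniformly from $G$, and put $\nu=1$.
   - If $j\ge2$, obtain $v$ from Lemma 3 with $\ell=j$, and put $\nu=D_j/(4n^2)$.

   In the last two cases, abort unless $v$ has level $j$, and then draw $x$ uniformly from $R_v$.
4. Output $x$ with probability $f(x)/(A\tau\nu)$, where $A=48n^2q^2$. Otherwise abort.

**Proposition 1.** Suppose that $|\partial_jE|\le L$ on $\Omega$ for all $j$, and that $\sup E-\inf E\le\ln\alpha$. Then $p$ can be sampled within error $3\varepsilon/4$ using $O(\ln^7\alpha\,\ln\frac1\varepsilon)$ evaluations of $\widetilde E$.

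*Proof.* We first check that the probability in step 4 is at most one.

- If $j=0$, then $f(x)\le2\alpha\tau$ and $\nu\ge\alpha$.
- If $j=1$, then $f(x)\le6q^2\tau$.
- If $j\ge2$, then $f(x)\le6q^{j+1}\tau$ and $\nu\ge q^{j-1}/(8n^2)$.

Each $x\in\Omega$ can reach step 4 in exactly one branch. By Lemma 3 and the two coins, it does so with density $\gamma^2\nu/((J+1)|G|V)$. The output density of a trial is therefore
$$
\frac{\gamma^2f(x)}{(J+1)A\tau|G|V},
$$
which is proportional to $f$.

At least a third of the rooms have $f\ge\tau/2$ throughout, so $\int_\Omega f\ge\tau|G|V/6$. A trial thus succeeds with probability at least $1/(54(J+1)A)$. Since $(J+1)A=O(J^5n^2)=O(\ln^7\alpha)$, the stated number of evaluations gives a success except with probability $\varepsilon/4$. We return the first successful output, or $x_0$ if there is none.

The normalized density of $f$ is within $\varepsilon/5$ of $p$. Adding the two failure probabilities, for the median and for the trials, gives error less than $3\varepsilon/4$. ∎

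## V. Lower Bound for Classical Gibbs Sampling

### A. The adversarial argument

For $g\in G$, define the cone with apex $g$ by
$$
b_g(v)=\max\{0,\;J-\|v+g\|\}.
$$
Along any edge, $b_g$ changes by at most the length of that edge.

**Lemma 4.** Suppose that a deterministic procedure adaptively probes $T$ vertices and receives the value of $b_g$ at each. The number of $g\in G$ for which it probes $g$ itself is at most
$$
\alpha\big(3T\,r^{-3r}+6T^2r^{-4r-2}\big).
$$

*Proof.* Call a letter *short* if its length is at most $r$, and *long* otherwise.

Let $v_1,\dots,v_T$ be the probes of the null run, in which every answer is zero. If the procedure probes $g$, then it receives some nonzero answer. Let $i$ be the index of the first one. The $i$th probe is then $v_i$, and $g=v_i+\sigma(w)$ for a word $w$ of length less than $J$. Split $w$ into its short letters $w'$ and its long letters $w''$.

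*Step 1 (no long letter).* Put $z=r^{3/r}/q\le1$. Then
$$
\sum_{\ell=2}^rD_\ell z^\ell\le\frac1q\sum_{\ell=2}^rr^{3\ell/r}\le1 .
$$
As in (2), the sum of $z^{|w'|}$ over all words of short letters is at most $e$. So at most $ez^{-J}\le3\alpha r^{-3r}$ such words have length less than $J$. The case $w''=\varnothing$ accounts for at most $3T\alpha r^{-3r}$ values of $g$.

*Step 2 (a second reference run).* Fix $i$, $w'$ and $m=|w''|>0$, and put $c=v_i+\sigma(w')$. Then $g=c+\sigma(w'')$. Define a reference run by answering zero to the first $i-1$ probes, and answering
$$
\max\{0,\;J-m-\|v+c\|\}
\tag{5}
$$
to every subsequent probe $v$. This run does not depend on which word $w''$ of length $m$ was chosen. For each of its probes with $\|v+c\|<2J$, let $\eta_v$ be the unique word of length less than $2J$ with sum $v+c$.

Suppose that $w''$ is disjoint from every $\eta_v$. We claim that (5) equals $b_g(v)$ at each reference probe from the $i$th onward.

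The triangle inequality shows that $b_g(v)$ is at least (5). This settles the case $b_g(v)=0$. Otherwise $v+g=\sigma(\zeta)$ for a word with $|\zeta|=\|v+g\|<J$. The symmetric difference $\zeta\triangle w''$ has length less than $2J$ and sum $v+c$, so it equals $\eta_v$. Disjointness forces $w''\subseteq\zeta$. Hence $|\zeta|=m+\|v+c\|$, which proves the claim.

By induction, the true run equals the reference run. All its answers are at most $J-m<J$, so it never probes $g$.

*Step 3 (counting).* Let $\mathcal W_m$ be the set of words of length $m$ made of long letters. It is invariant under permutations of the letters of any one length, and each of its words has fewer than $r$ letters. A given long letter therefore belongs to at most a fraction $r/(q^r-1)$ of $\mathcal W_m$.

Each $\eta_v$ has fewer than $2r$ long letters. So the fraction of $\mathcal W_m$ that meets some $\eta_v$ is at most
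$$
\frac{2r^2T}{q^r-1}\le3T\,r^{2-4r}.
$$
By (2), the sum of $|\mathcal W_m|$ over all $(i,w',m)$ with $|w'|+m<J$ is at most $2Tq^{J-1}=2T\alpha r^{-4}$. Multiplying the two bounds gives the second term. ∎

### B. The hard instances: sums of Gevrey cones

Since $s>1$, there is a smooth probability density $\psi$ supported in $[-1,1]$ with
$$
\|\psi^{(m)}\|_{L^1}\le C^m(m!)^s\qquad(m\ge0),
\tag{6}
$$
where $C\ge1$ depends only on $s$. The normalized mollifier of [1, Proposition B.1] is an example. Write $\psi_\delta(t)=\psi(t/\delta)/\delta$, and set $c_s=(120C)^{-2}$.

Define $u_g:\Omega\to[0,\ln\alpha]$ as follows.

- On the room $R_v$, it equals $b_g(v)\ln q$.
- On the bridge of an edge $\{v,v'\}$, it equals the average of its two room values.
- On a shaft of an edge of length $\ell$, it depends only on the first coordinate $t$. Take the function that equals the room value for $t\le2h$, equals the bridge value for $t\ge t_\ell-2h$, and is linear in between. Convolve it with $\psi_h$.

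The linear part has slope at most $(\frac12\ell\ln q)/(\ell/2J)=L$ in absolute value. The convolution is constant near both ends of the shaft, so $u_g$ is smooth on $\Omega$. Locally it depends only on $t$. With $\Lambda=C/h$, (6) gives
$$
|u_g'|\le L,\qquad|u_g^{(m)}|\le(m!)^s\Lambda^m\quad(m\ge1).
\tag{7}
$$

**Definition 3 (Hard instance).** Let $K=2nr|G|/\alpha$. For $\mathbf g=(g_1,\dots,g_K)\in G^K$, let $p_{\mathbf g}$ be the density proportional to
$$
f_{\mathbf g}=2n+\sum_{k=1}^K\big(e^{u_{g_k}}-1\big).
$$
Let $S_{\mathbf g}=\bigcup_kR_{g_k}$. Call $\mathbf g$ *sparse* if every $v\in G$ has fewer than $n$ indices $k$ with $b_{g_k}(v)>0$.

**Proposition 2.**

(a) The integral of $f_{\mathbf g}$ does not depend on $\mathbf g$.

(b) A uniformly random $\mathbf g$ is sparse with probability at least $1/2$.

(c) If $\mathbf g$ is sparse, then $p_{\mathbf g}\in\mathscr W^s_\Omega(\alpha,\xi,\rho)$ and $p_{\mathbf g}(S_{\mathbf g})\ge1-3/r$.

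*Proof.* (a) The integral of $e^{u_g}-1$ over a room depends only on the value of $b_g$ there. Over a corridor, it depends only on the edge length and the unordered pair of endpoint values. Translation invariance of the graph makes the total independent of $g$.

(b) Fix $v$. By (2), the number of indices with $b_{g_k}(v)>0$ is binomial with mean at most $2Kq^{J-1}/|G|=4n/r^3$. It reaches $n$ with probability at most $(4e/r^3)^n$. A union bound over the $2^n$ vertices proves (b).

(c) Write $f=f_{\mathbf g}$. On any room or corridor, at most $2n$ of the functions $u_{g_k}$ are not identically zero. If $I$ is the set of their indices, then on that piece
$$
\sum_{k\in I}e^{u_{g_k}}\le f,\qquad2n\le f\le2n\alpha .
\tag{8}
$$
This gives the range bound. Together with (7), it also gives $|(\ln f)'|\le L=\xi/\rho$.

For higher derivatives we use the one-variable cases of [1, Lemmas A.2 and B.7]:

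- If $|u^{(m)}|\le(m!)^s\Lambda^m$ for all $m\ge1$, then $|(e^u)^{(m)}|\le(m!)^s(3\Lambda)^me^u$.
- If $f>0$ and $|f^{(m)}|\le(m!)^s\Lambda_1^mf$ for all $m\ge1$, then $|(\ln f)^{(m)}|\le(m!)^s(2\Lambda_1)^m$.

By (7), (8) and the first statement, the second applies with $\Lambda_1=3\Lambda$. Our parameters satisfy $\rho=(6\Lambda)^{-2}$ and $\xi=L\rho\ge\rho$. Hence, for $m\ge2$,
$$
|(\ln f)^{(m)}|\le(m!)^s(6\Lambda)^m\le(m!)^s\rho^{1-m}\le\xi(m!)^s\rho^{-m}.
$$
Derivatives involving any other coordinate vanish, so $p_{\mathbf g}$ belongs to the class.

Finally, $\int_{S_{\mathbf g}}f\ge KV(\alpha-1)$. By (2), the rooms contribute at most $V(2n|G|+K\alpha e^{1/J})$ to $\int_\Omega f$. By (8) and Lemma 2, the corridors contribute at most $2n|G|V$. Since $2n|G|=K\alpha/r$,
$$
p_{\mathbf g}(S_{\mathbf g})\ge\frac{1-1/\alpha}{e^{1/J}+2/r}\ge1-\frac3r .\qquad∎
$$

## VI. Quantum–Classical Separation

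*Proof of Theorem 1.* Take the domain of Definition 2. It is specified by $d$, the field bases and the matrices $M_\ell$.

*Step 1 (quantum query complexity).* By Lemma A.1, one evaluation of $\widetilde E$ costs $O(\ln^3\alpha\,\ln^{s+1}(n/\varepsilon))$ gradient queries. Multiplying by the count in Proposition 1 gives the query bound. Lemma A.2 gives the gate bound.

*Step 2 (one apex at a time).* Consider a classical algorithm making $N\le r^{2r-2}$ queries. Run it on $p_{\mathbf g}$ for a uniformly random $\mathbf g$. If its behaviour on some answers is unspecified, extend it arbitrarily.

Fix an index $k$, the random seed, and all $g_j$ with $j\ne k$. By Proposition 2(a), the normalization is a known constant. The germ of $\ln p_{\mathbf g}$ at a point is then determined by at most two values of $b_{g_k}$, namely those at its room or at the ends of its corridor.

Treat the room containing the output, if there is one, as a final probe. The algorithm becomes a procedure as in Lemma 4, with $T=2N+1\le3r^{2r-2}$. Since $g_k$ is uniform, summing over $k$ shows that the output lies in $S_{\mathbf g}$ with probability at most
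$$
\frac{K\alpha}{|G|}\big(3Tr^{-3r}+6T^2r^{-4r-2}\big)\le18n\,r^{-r-1}+108n\,r^{-5}\le\frac1r .
$$

*Step 3 (total variation).* By Proposition 2(b), there is a sparse $\mathbf g$ for which the output law $\widehat p$ satisfies $\widehat p(S_{\mathbf g})\le2/r$. By Proposition 2(c), this $p_{\mathbf g}$ belongs to the class, and
$$
\mathrm{TV}(\widehat p,p_{\mathbf g})\ge1-\frac5r.
$$
The asymptotic form of $r^{2r-2}$ follows from $\ln\alpha=4r^2\ln r$ and $\ln\ln\alpha=(2+o(1))\ln r$. ∎

**Remark 2.** The classical bound is superpolynomial in $\ln\alpha$, but it is $\alpha^{o(1)}$. We do not know whether some domain gives $\operatorname{polylog}\alpha$ against $\alpha^{\Omega(1)}$ on a full regularity class.

## Appendix A: Details of the Upper Bound Results

**Lemma A.1 (Values from gradients).** At the parameters of Theorem 1, a deterministic procedure computes $E(x)-E(x_0)$ within $\varepsilon/10$, for any $x\in\Omega$, using $O(n\rho^{-1}\ln^{s+1}(n/\varepsilon))$ gradient queries.

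*Proof.* Follow at most $n$ edges in standard basis directions, and then part of one more corridor if needed. This joins $x_0$ to $x$ inside $\Omega$ by $O(n)$ segments, each of $\ell^1$-length at most one.

In a direction $\theta$ with $\|\theta\|_1=1$, Definition 1 gives $|\partial_\theta^kE|\le\xi(k!)^s\rho^{-k}$. Cut the segments into pieces of length at most $\eta=\rho/(2(m+1)^s)$. On each piece, interpolate $\partial_\theta E$ at $m$ equally spaced points. Since $(m+1)!\le(m+1)^m$, the interpolation error is at most
$$
\eta^m\,\xi\,((m+1)!)^s\rho^{-m-1}\le L\,2^{-m}.
$$
Integrating the interpolants gives total error $O(nL2^{-m})$. It suffices to take $m=O(\ln(n/\varepsilon))$, and the number of queries is $O(nm/\eta)$. ∎

The output of this procedure is a fixed function $\widetilde E$ of $x$. It can therefore be computed and uncomputed coherently.

**Lemma A.2 (Gates).** The sampler of Proposition 1 can be implemented with $\operatorname{poly}(d,n,\ln\frac1\varepsilon)$ gates and additional error at most $\varepsilon/4$.

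*Proof.* For the polynomial $\varphi$ in Lemma 1(a), the equation $y^2+y=\varphi(a)$ has $q^{\ell-1}+1+\lambda_\ell(\omega)$ solutions $(a,y)$ over $\mathbb F_{q^{\ell-1}}$. Lauder and Wan [11] compute the zeta function of such a curve, and hence this count. Their algorithm is deterministic and, in characteristic two, runs in time polynomial in the degree and the logarithm of the field size. So $\lambda_\ell(\omega)$ can be computed reversibly with $\operatorname{poly}(n)$ gates.

To sample $\Gamma$ uniformly, first choose an edge direction with probability proportional to its corridor volume. Then choose a uniform starting vertex and a uniform point of that corridor.

The remaining operations are Hadamard transforms, arithmetic and controlled rotations. There are polynomially many rotations, so polynomially many bits of precision keep their total error below $\varepsilon/4$. Rounding in the evaluation of $\widetilde E$ is absorbed in its error allowance. The continuous uniform draws inside boxes are classical. ∎

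## Appendix B: The Quadratic Law on the Torus

This appendix proves Theorem 2. Its notation is independent of Sections III–VI, except for $\psi$ and $C$ from (6).

### 1. Lower bounds

Put $A=20e^{2C}$. We may assume $H\ge16A$, since otherwise both lower bounds hold for small enough $c$.

Choose $(B,\kappa)$ whose ratio in (1) is at least $H/2$. Since $B\subseteq B^{\kappa/L}$, we have $e^\kappa\ge H/2\ge A$. Let
$$
k=\left\lceil A/\min\{1,e^\kappa\mu(B)\}\right\rceil .
$$
Then $k\mu(B)\ge Ae^{-\kappa}$. A union of $k$ independent uniform translates of $B$ has expected measure at least $1-\exp(-Ae^{-\kappa})\ge Ae^{-\kappa}/2$. Some such union $B_1$ therefore satisfies
$$
\mu(B_1)\ge\tfrac12Ae^{-\kappa},\qquad\nu:=\mu(B_1^{\kappa/L})\le k\,\mu(B^{\kappa/L})\le\frac{4A}H\le\frac14 .
$$

Let $u$ be the convolution of $\max\{0,\kappa-C-L\operatorname{dist}_1(\cdot,B_1)\}$ with $\psi_{C\rho}^{\otimes d}$. Put one derivative on the Lipschitz factor and the others on the mollifier. By (6),
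$$
|\partial^au|\le L(a!)^s\rho^{1-\|a\|_1}\qquad(a\ne0).
$$
Also $0\le u\le\ln\alpha$. Hence $E=-u$ and all its translates define members of the class.

The mollifier has $\ell^1$-radius $C\rho d\le C/L$, because $\xi\le1/d$. So $u$ vanishes outside the patch $B_1^{\kappa/L}$, and $u\ge\kappa-2C$ on $B_1$. It follows that $\int_{B_1}e^u\,d\mu\ge10$, and the patch carries Gibbs mass at least $10/11$.

Now translate the potential by a uniformly random point. Every fixed point lies in the translated patch with probability $\nu$, and the oracle answer outside the patch does not depend on the translation.

- A classical run agrees with the null run until it hits the patch. After $N$ queries, its output lies in the patch with probability at most $(N+1)\nu$. This is the argument of [1, Theorem 3].
- For a quantum run, let $w_i$ be the weight that query $i$ of the null run puts on the patch. The hybrid argument [12] bounds the distance between the true and null final states by $2\sum_i\sqrt{w_i}$. Since $\mathbb Ew_i=\nu$, the output lies in the patch with probability at most $\nu+2N\sqrt\nu$.

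In both cases, accuracy requires this probability to be at least $10/11-1/4>1/2$. Both lower bounds follow.

### 2. A spectral gap from Plünnecke's argument

If $Ld\le1$, the range of $E$ is at most $\pi$ and rejection sampling suffices. Assume from now on that $Ld>1$.

Divide the torus into cubic cells indexed by $X=\mathbb Z_M^d$, where $M=\lceil2\pi Ld\rceil$. Put
$$
\theta=\frac{2\pi L}M\in\Big[\frac1{2d},\frac1d\Big],\qquad S=\{0,\pm e_1,\dots,\pm e_d\}.
$$
The potential changes by at most $\theta$ between adjacent cell centres, and by at most $1/2$ between a centre and any point of its cell. We write $bS$ for the $b$-fold sumset of $S$.

**Lemma B.1.** Let $W\subseteq X$ and let $b\ge0$ be an integer, with $e^{b\theta}\le4\alpha$ and $e^{b\theta}|W|\le4|X|$. Then
$$
|W+bS|\ge\frac{e^{b\theta}|W|}{4H}.
$$

*Proof.* Put $\kappa=b\theta-\ln4\le\ln\alpha$. The claim is immediate if $\kappa\le0$ or $W$ is empty. Otherwise let $B$ be the union of the closed cells of $W$, so that $e^\kappa\mu(B)\le1$.

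A cell meeting $B^{\kappa/L}$ has its centre within distance $(\kappa+1)/L\le b\theta/L$ of a centre in $W$. That cell belongs to $W+bS$. Hence, by (1),
$$
\frac{|W+bS|}{|X|}\ge\mu(B^{\kappa/L})\ge\frac{e^\kappa\mu(B)}H.\qquad∎
$$

The *addition graph* of $W$ has layers $V_i=W+iS$ for $0\le i\le b$. It has an arc from $x\in V_i$ to $y\in V_{i+1}$ whenever $y-x\in S$. A *separating set* is a set of vertices that meets every path from $V_0$ to $V_b$.

We use the following result of Petridis [8, Lemma 3.3]. If each vertex of $V_i$ has weight $z^{-i}$ for a fixed $z>0$, then some separating set of minimum weight lies in $V_0\cup V_b$.

**Lemma B.2.** Let $F:X\to[1,4\alpha]$ have mean at most $4$, and let $\ln F$ change by at most $\theta$ between adjacent cells. Consider the lazy Metropolis chain for $F$ that proposes, with equal probability, a uniform neighbour or a uniform cell. Its spectral gap is at least $1/(64e\,dm^3H)$, where $m=1+\lfloor\ln(4\alpha)/\theta\rfloor$.

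*Proof.* For $0\le b<m$, let $W=\{x:e^{b\theta}\le F(x)<e^{(b+1)\theta}\}$. Lemma B.1 applies to every subset of $W$.

*Step 1 (a flow).* We claim that the addition graph of $W$ carries a flow to $V_b$ in which each vertex of $V_0$ emits $e^{b\theta}$, and each vertex of $V_i$ carries at most $4He^{(b-i)\theta}$. This is trivial for $b=0$.

For $b\ge1$, attach a source to each vertex of $V_0$ by an arc of capacity $e^{b\theta}$. A cut removes the source arcs of some set $W\setminus W'$, together with a separating set of the addition graph of $W'$. By Petridis's lemma, the cheapest such separating set has the form $(W'\setminus W'')\cup(W''+bS)$ for some $W''\subseteq W'$. By Lemma B.1, its capacity is
$$
4H\big(e^{b\theta}|W'\setminus W''|+|W''+bS|\big)\ge e^{b\theta}|W'| .
$$
Every cut therefore has capacity at least $e^{b\theta}|W|$. The max-flow min-cut theorem proves the claim.

*Step 2 (from the flow to the gap).* We use the standard flow comparison [13]. For $\phi:X\to\mathbb R$, let
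$$
\mathcal D(\phi)=\sum_{x\sim y}\min\{F(x),F(y)\}\big(\phi(x)-\phi(y)\big)^2+\sum_x\phi(x)^2,
$$
where the first sum runs over ordered adjacent pairs. Along a flow path $x_0,\dots,x_b$, Cauchy–Schwarz gives
$$
\phi(x_0)^2\le m\Big(\sum_{i<b}\big(\phi(x_i)-\phi(x_{i+1})\big)^2+\phi(x_b)^2\Big).
$$

Since $F\ge e^{(b-i)\theta}$ on $V_i$, an arc $(x,y)$ carries at most $4H\min\{F(x),F(y)\}$ in each layer. A vertex of $V_b$ carries at most $4H$. Summing over the flow gives
$$
e^{b\theta}\sum_{x\in W}\phi(x)^2\le4Hm^2\,\mathcal D(\phi).
$$
Summing over $b$ then gives $\sum_xF(x)\phi(x)^2\le4eHm^3\,\mathcal D(\phi)$.

Subtract a constant from $\phi$ so that $\sum_x\phi(x)=0$. Because $F\ge1$, the Dirichlet form of the chain with weights $F$ is then at least $\mathcal D(\phi)/(16d)$. The variance of $\phi$ with the same weights is at most $\sum_xF(x)\phi(x)^2$. This proves the gap bound. ∎

### 3. Upper bounds

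*Sampling from a floored density.* Let $F$ be as in Lemma B.2, and let $\pi$ be the distribution proportional to $F$. The uniform distribution is at most $4\pi$ pointwise. Starting from it, the chain samples $\pi$ within error $\delta$ in $O(dm^3H\ln\frac1\delta)$ steps.

The uniform superposition has overlap at least $1/2$ with $|\sqrt\pi\rangle$. Phase estimation on the quantum walk of a reversible chain projects onto $|\sqrt\pi\rangle$, within error $\delta$, in $O(\mathrm{gap}^{-1/2}\ln\frac1\delta)$ steps [14]. A step of the Metropolis walk takes $O(1)$ evaluations: prepare the proposal and an acceptance qubit, and swap the two cell registers conditionally on acceptance [15]. Repeating on failure, we sample $\pi$ within error $\delta$ using $O(\sqrt{dm^3H}\ln^2\frac1\delta)$ queries.

*Choosing the floor.* Write $f=e^{-E}$ and identify cells with their centres. Fix any cell $x_*$, and put
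$$
c_i=2^{-i}\alpha f(x_*),\qquad F_i=\max\{1,f/c_i\},\qquad\pi_i\propto F_i,\qquad\beta_i=\pi_i(f>c_i).
$$
Then $F_0=1$. If $\beta_i\le1/2$, the mean of $F_i$ is at most $2$, so the mean of $F_{i+1}$ is at most $4$. In that case $\max F_{i+1}\le\alpha\min F_{i+1}\le4\alpha$, and Lemma B.2 applies to $F_{i+1}$.

For $i=0,1,\dots$, estimate $\beta_i$ within $1/8$ from samples of $\pi_i$. Stop when the estimate is at least $3/8$. When the estimates are accurate, we continue only if $\beta_i\le1/2$, and we stop only if $\beta_i\ge1/4$. We stop after $O(1+\ln\alpha)$ stages, because $\beta_i=1$ once $c_i<\min f$.

*Removing the floor.* At the last stage, draw a cell $x$ from $\pi_i$ and a uniform point $x'$ in that cell. Accept $x'$ with probability
$$
\frac{f(x')}{2c_iF_i(x)}\le1.
$$
An accepted point has law $p$. The acceptance probability is at least $\beta_ie^{-1/2}/2\ge1/16$.

The whole procedure uses $\operatorname{poly}(\ln\alpha,\ln\frac1\varepsilon)$ samples from the distributions $\pi_i$ and fails with probability at most $\varepsilon/3$. Choose $\delta$ so that the errors of these samples sum to at most $\varepsilon/3$. Since $m=O(d\ln4\alpha)$, both upper bounds follow. This completes the proof of Theorem 2. ∎
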